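# ON THE PRODUCT OF THE TWO END PROBABILITIES IN AKAIKE'S TRANSFORMATION AND ITS APPLICATION TO THE OPTIMUM GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction and summary.

We give a short proof of the theorem by which Akaike [2] settled the conjecture of Forsythe and Motzkin [8]. It concerns the optimum gradient method (steepest descent with exact line search) for a nonsingular real linear system. Unless the method finishes in at most one step, its error alternates asymptotically between two fixed directions. These lie in the plane of two eigenvectors, belonging to the least and the greatest eigenvalue present in the initial error.

Akaike reduced the problem to a transformation of probability distributions on finitely many real numbers, and we keep this reduction. His analysis of the transformation rests on the increase of the variance. Further proofs and extensions are in [1], [7], [9], [11]. The simplest proof known to us is that of Faber, Liesen and Tichý [5, Theorems 3.3–3.5, 4.2, 4.3]. They show in turn that the variance increases, that iterates two steps apart approach each other, that the limit set of the even iterates is connected, that each of its members has just two nonzero components, and that it is finite. A further argument, such as [2, Theorem 2], is then needed to identify the two components as the extreme ones. Convergence can also be derived from a lemma of Colbrook, Stepaniants and Townsend on restarted conjugate gradients [4, Lemma 2.1], which again starts from the variance and leaves this identification to be made separately.

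We follow instead *the product of the probabilities of the two end points*. This product never decreases, and its relative increase is at least a fixed multiple of the total probability of the interior points. The interior probabilities therefore have a finite sum over all steps. Since the two end probabilities change places at each step, up to an error controlled by the interior probabilities, the convergence and the location of the limit follow together. The argument needs no monotonicity of the variance, no subsequences and no study of a limit set.

The identity behind our Lemma 1 is the one that proves the variance bound of Bhatia and Davis [3], and Lemma 2 expresses the familiar orthogonality of successive gradients. Related potentials have been used for other iterations. Lu, Diakonikolas and Wang [10] analyze averaged ("lazy") iterations by the Kullback–Leibler divergence relative to a distribution on the two end points; for equal weights this divergence is a function of our product. Linear combinations of logarithms of the probabilities serve in [4, Lemma 2.2] and [6, Lemma 5.1] to treat borderline eigenvalues, after limiting polynomials have been obtained. As far as we know, the product has not been used before to prove Akaike's theorem.

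Lemmas 1 and 2 and Theorem 1 of § 1 prove Theorems 1 and 2 of [2], and our Theorem 2 recovers Theorem 3 of [2]. In § 2 we deduce Theorem 4 of [2], including the cases of multiple eigenvalues and vanishing initial components. No result of the papers cited is assumed.

## § 1. The end probabilities under successive transformation.

Let $\lambda_1<\cdots<\lambda_n$ be real numbers, $n\ge 2$. For a probability distribution $P=(P_1,\dots,P_n)$ on these points, with mean $m=\sum\lambda_iP_i$ and variance $v=\sum(\lambda_i-m)^2P_i>0$, Akaike's transformation is

$$(TP)_i=\frac{(\lambda_i-m)^2}{v}\,P_i,\qquad i=1,\dots,n .$$

We write

$$p=P_1,\qquad q=P_n,\qquad r=1-p-q .$$

A prime marks the corresponding quantity for $TP$, and a subscript $k$ that for $P^{(k)}=T^kP^{(0)}$.

A point of probability zero keeps probability zero and may be deleted. Every initial distribution of positive variance is thus covered by the case $p_0,q_0>0$. If $p,q>0$, then $\lambda_1<m<\lambda_n$ and $v>0$, so that $p',q'>0$. Hence all the $P^{(k)}$ are defined.

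The transformation is unchanged when $\lambda_i$ is replaced by

$$t_i=\frac{\lambda_i-\lambda_1}{\lambda_n-\lambda_1}.$$

In the calculations of this section we therefore take $\lambda_i=t_i$, so that the end points are $0$ and $1$. Let $\kappa>0$ be the least of the numbers $t_i(1-t_i)$, $1<i<n$. (If $n=2$, then $r=0$ and we put $\kappa=1/4$.)

LEMMA 1. *If $p,q>0$, then*

$$p'q'\ge pq\,(1+\kappa r).$$

PROOF. Put $d=\sum t_i(1-t_i)P_i$, so that $d\ge\kappa r$. Since $d=m-(v+m^2)$, we have $m(1-m)=v+d$. Hence

$$p'q'=\frac{p\,m^2}{v}\cdot\frac{q\,(1-m)^2}{v}=pq\left(1+\frac dv\right)^2, \tag{1}$$

and the lemma follows because $v\le1$. ∎

LEMMA 2. *If $p,q>0$, then*

$$p'\le q+r,\qquad q'\le p+r .$$

PROOF. By the definitions of $m$ and $v$, the vectors with components $\sqrt{P_i}$ and $(t_i-m)\sqrt{P_i/v}$ are orthonormal. Bessel's inequality for the $i$-th coordinate vector gives $P_i+(TP)_i\le1$. Take $i=1$ and $i=n$. ∎

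THEOREM 1 ([2, Theorems 1 and 2]). *If $p_0,q_0>0$, there is a number $a$ with $0<a<1$ such that*

$$\lim_{h\to\infty}P^{(2h)}=(a,0,\dots,0,1-a),\qquad \lim_{h\to\infty}P^{(2h+1)}=(1-a,0,\dots,0,a).$$

*The two limits are interchanged by $T$, and they coincide exactly when $a=1/2$.*

PROOF. By Lemma 1 the products $p_kq_k$ are nondecreasing, and so

$$p_{k+1}q_{k+1}-p_kq_k\ \ge\ \kappa\,p_0q_0\,r_k .$$

As the products are bounded, summation gives $\sum r_k<\infty$.

Let $a_0,a_1,a_2,a_3,\dots$ be the sequence $p_0,q_1,p_2,q_3,\dots$. Lemma 2 says that $a_{k+1}\le a_k+r_k$. The nonnegative sequence $a_k+\sum_{j\ge k}r_j$ is therefore nonincreasing, and so $a_k$ tends to a limit $a$. The interior probability $r_k$ tends to $0$, and the probability $1-a_k-r_k$ of the other end point tends to $1-a$. This gives the two limits, and

$$a(1-a)=\lim p_kq_k\ge p_0q_0>0 .$$

Finally, $(a,0,\dots,0,1-a)$ has $m=1-a$ and $v=a(1-a)$, whence $p'=1-a$ and $q'=a$. The same holds with $a$ and $1-a$ exchanged. ∎

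Note. The proof also yields an explicit bound. From $v+d=m(1-m)\le1/4$ we get $v\le 1/4$ and $4d\le1$, so the factor in (1) is at least $(1+4d)^2\ge e^{4d}\ge e^{4\kappa r}$. Since $p_kq_k\le1/4$,

$$\sum_{k=0}^\infty r_k\le\frac1{4\kappa}\log\frac1{4p_0q_0}.$$

Akaike's restriction on the possible limits now follows by his own argument, which compares probabilities two steps apart.

THEOREM 2 ([2, Theorem 3]). *In Theorem 1, let $1<i<n$, and suppose that $P^{(0)}_i>0$ and that no $P^{(k)}$ has mean $\lambda_i$. Then*

$$t_i(1-t_i)\le2a(1-a). \tag{2}$$

*Equivalently, with $m_\infty=a\lambda_1+(1-a)\lambda_n$,*

$$\left(\frac{\lambda_n-\lambda_1}2\right)^2+\left(\lambda_i-\frac{\lambda_n+\lambda_1}2\right)^2\ge2\left(m_\infty-\frac{\lambda_n+\lambda_1}2\right)^2 .$$

PROOF. All the $P_i^{(k)}$ are positive. By Theorem 1 we have $m_{2h}\to1-a$, $m_{2h+1}\to a$ and $v_k\to a(1-a)$, so

$$\frac{P_i^{(2h+2)}}{P_i^{(2h)}}\longrightarrow\frac{(t_i-1+a)^2(t_i-a)^2}{a^2(1-a)^2}=\left(1-\frac{t_i(1-t_i)}{a(1-a)}\right)^2 .$$

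This limit cannot exceed $1$, because $P_i^{(2h)}\to0$. That proves (2). The second form, divided by $(\lambda_n-\lambda_1)^2$, reads $\frac14+(t_i-\frac12)^2\ge2(a-\frac12)^2$, which is (2) on expanding the squares. ∎

## § 2. Application to the limiting directions of the optimum gradient method.

Let $A$ be a nonsingular real matrix, $x$ the solution of $Ax=b$, and $M$ a positive definite symmetric matrix. The optimum gradient method minimizes $f(z)=(Az-b,\,M(Az-b))$ by exact line searches along the gradient. For the $k$-th approximation $x_k$ put

$$\varepsilon_k=x_k-x,\qquad\zeta_k=B\varepsilon_k,\qquad\text{where } B=A^{\mathsf T}MA .$$

Then $B$ is positive definite, $f(x_k)=(\varepsilon_k,B\varepsilon_k)$, and the gradient at $x_k$ is $2\zeta_k$. As long as $\zeta_k\ne0$, the step is

$$x_{k+1}=x_k-\gamma_k\zeta_k,\qquad\gamma_k=\frac{(\zeta_k,\zeta_k)}{(\zeta_k,B\zeta_k)},$$

and therefore $\zeta_{k+1}=(I-\gamma_kB)\zeta_k$.

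Let $0<\lambda_1<\cdots<\lambda_n$ now be those distinct eigenvalues of $B$ on whose eigenspaces $\varepsilon_0$ has a nonzero orthogonal projection. Let $\xi_1,\dots,\xi_n$ be these projections scaled to unit length; they are orthonormal eigenvectors of $B$. If $n=0$ then $x_0=x$, and if $n=1$ then $x_1=x$. By the direction of a vector $y\neq0$ we mean $y/\|y\|$, with the Euclidean norm.

THEOREM 3 ([2, Theorem 4]). *If $n\ge2$, the method does not terminate, and there is a number $c>0$ such that the directions of $\varepsilon_{2h}$ and $\varepsilon_{2h+1}$ converge, respectively, to those of*

$$\lambda_1^{-1}\xi_1+c\,\lambda_n^{-1}\xi_n\qquad\text{and}\qquad\lambda_1^{-1}\xi_1-c^{-1}\lambda_n^{-1}\xi_n .$$

PROOF. We have $\zeta_k=\sum\alpha_i^{(k)}\xi_i$, where

$$\alpha_i^{(0)}>0,\qquad\alpha_i^{(k+1)}=\gamma_k\,(\gamma_k^{-1}-\lambda_i)\,\alpha_i^{(k)} . \tag{3}$$

The distribution $P_i^{(k)}=(\alpha_i^{(k)})^2/\|\zeta_k\|^2$ on the points $\lambda_i$ has mean $\gamma_k^{-1}$. If $\alpha_1^{(k)}$ and $\alpha_n^{(k)}$ are nonzero, this mean lies strictly between $\lambda_1$ and $\lambda_n$. Induction in (3) then shows that $\alpha_1^{(k)}>0$ and $(-1)^k\alpha_n^{(k)}>0$ for every $k$. In particular $\zeta_k$ never vanishes.

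Squaring (3) and normalizing gives $P^{(k+1)}=TP^{(k)}$. By Theorem 1 and the signs just found,

$$\frac{\zeta_{2h}}{\|\zeta_{2h}\|}\to\sqrt a\,\xi_1+\sqrt{1-a}\,\xi_n,\qquad\frac{\zeta_{2h+1}}{\|\zeta_{2h+1}\|}\to\sqrt{1-a}\,\xi_1-\sqrt a\,\xi_n .$$

Applying $B^{-1}$ proves the theorem, with $c=\sqrt{(1-a)/a}$. ∎

Note. Akaike's conclusions on the rate of convergence are recovered as well. For $n\ge2$ we have $f(x_{k+1})=f(x_k)-\gamma_k\|\zeta_k\|^2$ and $f(x_k)=\|\zeta_k\|^2\sum\lambda_i^{-1}P_i^{(k)}$. Since $1/(a(1-a))=4+(c-c^{-1})^2$, Theorem 1 gives

$$\frac{f(x_{k+1})}{f(x_k)}=1-\frac1{\bigl(\sum\lambda_iP_i^{(k)}\bigr)\bigl(\sum\lambda_i^{-1}P_i^{(k)}\bigr)}\longrightarrow\frac{(\lambda_n-\lambda_1)^2}{(\lambda_n+\lambda_1)^2+(c-c^{-1})^2\lambda_1\lambda_n}.$$

If $1<i<n$ and $\lambda_i$ differs from every $\gamma_k^{-1}$, then (2), with $\delta_i=2t_i-1$, becomes his bound

$$(c-c^{-1})^2\le4\,\frac{1+\delta_i^2}{1-\delta_i^2}.$$

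## REFERENCES

[1] Afanasjew, M., Eiermann, M., Ernst, O. G. and Güttel, S. "A generalization of the steepest descent method for matrix functions," *Electron. Trans. Numer. Anal.*, 28, 206–222 (2007/08).

[2] Akaike, H. "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, 11, 1–16 (1959).

[3] Bhatia, R. and Davis, C. "A better bound on the variance," *Amer. Math. Monthly*, 107, 353–357 (2000).

[4] Colbrook, M. J., Stepaniants, G. and Townsend, A. "A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics," arXiv:2609.04659 (version of December 2026).

[5] Faber, V., Liesen, J. and Tichý, P. "On the Forsythe conjecture," *BIT Numer. Math.*, 63 (2023). Theorem numbers refer to arXiv:2209.14579 (September 2022).

[6] Faber, V., Liesen, Jarek, Liesen, Jörg and Tichý, P. "On the cyclic limiting behavior of the restarted Arnoldi algorithm for real symmetric matrices with restart length $s=2$," arXiv:2610.16492 (2026).

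[7] Forsythe, G. E. "On the asymptotic directions of the $s$-dimensional optimum gradient method," *Numer. Math.*, 11, 57–76 (1968).

[8] Forsythe, G. E. and Motzkin, T. S. "Asymptotic properties of the optimum gradient method," *Bull. Amer. Math. Soc.*, 57, 183 (1951) (Abstract).

[9] Gonzaga, C. C. and Schneider, R. M. "On the steepest descent algorithm for quadratic functions," *Comput. Optim. Appl.*, 63, 523–542 (2016).

[10] Lu, Q., Diakonikolas, J. and Wang, P. "Parameter-free Riemannian gradient methods for computing both extremal eigenvectors," arXiv:2612.34026 (2026).

[11] Pronzato, L., Wynn, H. P. and Zhigljavsky, A. A. "Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces," *Math. Program.*, 107, 409–438 (2006).
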